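# Identification and optimal estimation of mixed semimartingales through leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be the sum of a continuous Itô semimartingale and a fractional process with Hurst parameter $H$, and put $\kappa=H\wedge(1-H)$. If the volatilities are constant and $\kappa<1/4$, the variance of the smoother component cannot be recovered from a finite time interval. We show that leverage removes this barrier. The volatility of the rougher component, its own volatility, and so on reveal an increasing family of Brownian motions. If the first $k$ levels span the driver of the smoother component, its integrated variance can be estimated for every $H\ne1/2$, and the minimax rate from $n$ observations is $n^{-\max(\kappa/2^k,\,2\kappa-1/2)}$. For regular Markov factor models we determine exactly which part of this variance is identifiable. We also find all such models in which Cheridito's semimartingale property for $H>3/4$ survives.

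## 1. Introduction

A mixed fractional Brownian motion is a sum $\sigma B+\rho B(H)$ of a Brownian motion and an independent fractional Brownian motion. On a finite interval, its law is equivalent to that of $\sigma B$ when $H>\frac34$, and to that of $\rho B(H)$ when $H<\frac14$ [2, 4, 19]. The first fact makes the sum a semimartingale. The second is the reason why Chong, Delerue and Li [5], who model microstructure noise by a fractional process, estimate price volatility only for $H>\frac14$.

Chong, Delerue and Mies [6] asked what can be learned from a *mixed semimartingale*, in which both components have stochastic volatility and their drivers may be correlated. They discovered that correlation makes $H$ and the covariance of the drivers identifiable for every $H\neq\frac12$. For the variance of the smoother component they obtained the rate $n^{-(2\kappa-1/2)}$, where $\kappa=H\wedge(1-H)$, so the barrier at $\kappa=\frac14$ remained. Their matching lower bound comes from the submodel with constant volatilities.

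Is the barrier still present when volatility is actually stochastic? In general it is not, as a first example shows. Throughout, $H\in(0,1)\setminus\{\frac12\}$ and $g(t)=K_H^{-1}t^{H-1/2}\mathbf 1_{\{t>0\}}$, with $K_H>0$ such that $\int_{\mathbb R}(g(t)-g(t-1))^2dt=1$.

**Theorem 1.1.** *Let $B,B',B''$ be independent Brownian motions. Let $\varphi\in C_b^\infty(\mathbb R)$ satisfy $\varphi\ge c$ and $\varphi'(x)\ge ce^{-|x|/c}$ for some $c>0$.*

1. *Let $H<\frac12$ and $Y_t=\sigma B_t+\int_0^tg(t-s)\varphi(B_s)\,dB'_s$. Then $\sigma^2$ can be estimated from $(Y_{i/n})_{i\le n}$ with error $O_{\mathbb P}(n^{-H/2})$, without knowledge of $H$ or $\varphi$.*
2. *Let $H>\frac34$, $\rho\neq0$, and $X=rB+r'B'+r''B''$ for a unit vector $(r,r',r'')$. Then*
$$Y_t=\int_0^t\varphi(X_s)\,dB_s+\rho\int_0^tg(t-s)\,dB'_s$$
*is a semimartingale in its own filtration if and only if $r'=0$ and $|r|<1$.*

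In both parts the two components of $Y$ have independent drivers, so the effect found in [6] is absent. The mechanism is instead the following. The variance of the rougher component is observable, and so is the Brownian motion that drives this variance. At time scale $\delta$, the smoother component has relative size $\delta^{1/2-\kappa}$. Its square falls below the sampling error $\delta^{1/2}$ when $\kappa<\frac14$, but its product with an observed Brownian motion never does. The argument can then be repeated with the volatility of volatility, and so on.

Section 2 provides the required expansions. Section 3 turns them into estimators at every depth $k$ of this iteration (Theorem 3.1). Section 4 shows that their rates are minimax optimal (Theorem 4.1). It also settles the identification problem for regular Markov factor models (Theorem 4.2) and extends Cheridito's theorem to them (Corollary 4.3). The proofs are in Sections 5–7 and Appendix A.

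The closest earlier results are those of [5, 6]. Work on completely correlated components [9] and on likelihood asymptotics [3] concerns Gaussian models, where the present effect cannot occur. The idea that iterated covariations can be read off one path and carry geometric information is due to Malliavin, Mancino and their coauthors [1, 15]. A related idea appears in filtering with signal-dependent noise [8]. For semimartingales, the first iteration gives leverage and volatility of volatility, with the rate $n^{-1/4}$ [10, 14, 20, 21]. Our filters are a form of pre-averaging [11], and our plug-in step follows [12, 16]. What is new here is the use of these processes to recover a component that is otherwise invisible, together with the exact limits of that recovery.

We prove rates, not central limit theorems, and we treat $H$ as known when $H>\frac12$. We write $A\lesssim B$ for $A\le CB$. For random quantities, $x=O(r)$ means that $\|x\|_{L^p}\le C_pr$ for every $p<\infty$, uniformly in time and in all discretization parameters.

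## 2. Covariations with observable processes

Let $W$ be an $m$-dimensional Brownian motion with respect to a filtration $\mathbb F$ satisfying the usual conditions. Consider
$$Y_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\cdot dW_s+\int_0^tg(t-s)\rho_s\cdot dW_s,\qquad t\in[0,1],\tag{2.1}$$
with predictable coefficients, and set $Y_t=0$ for $t<0$. To treat both ranges of $H$ together, put $H_*=H\wedge\frac12$, $\gamma=|H-\frac12|=\frac12-\kappa$ and
$$(u,v,g_u,g_v)=\begin{cases}(\sigma,\rho,\mathbf 1_{(0,\infty)},g)&\text{if }H>\frac12,\\ (\rho,\sigma,g,\mathbf 1_{(0,\infty)})&\text{if }H<\frac12.\end{cases}$$
Thus $u$ belongs to the rougher component and $v$ to the smoother one. The kernels $g_u$ and $g_v$ are homogeneous of degrees $H_*-\frac12$ and $H_*+\gamma-\frac12$. Our target is
$$\Theta=\int_0^1|v_t|^2\,dt,$$
which is the integrated price volatility when $H<\frac12$.

**Assumption (A).** We have $a_t,u_t,v_t=O(1)$ and $|u_t-u_s|+|v_t-v_s|=O(|t-s|^{1/2})$.

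An *Itô process* will mean a process $A_t=A_0+\int_0^t\mu^A_sds+\int_0^tDA_s\cdot dW_s$ with $A_0,\mu^A,DA=O(1)$. We call $DA$ its *loading*.

The following description of estimation errors is stable under iteration. A predictable process $\beta$ is *$\eta$-bounded* if $\int_I\|\beta_s\|_{L^p}^2ds\le C_p\eta$ for all $p$ and all intervals $I$ of length at most $\eta$. We say that $\widehat x$ *estimates $x$ to order $\eta$* if
$$\widehat x_t=\int_0^tx_s\,ds+\eta S_t+O(\eta^2),\qquad S_t=\int_0^t\alpha_s\,ds+\int_0^t\beta_s\cdot dW_s,\tag{2.2}$$
where $\alpha=O(1)$ is measurable and $\beta$ is $\eta$-bounded. This property persists if $\eta$ is increased.

We use two kinds of statistics. For $l\in\{1,2,4,8\}$, let
$$Q^l_t=n^{2H_*-1}l^{-2H_*}\sum_{1\le i\le nt}\big(Y_{i/n}-2Y_{(i-l)/n}+Y_{(i-2l)/n}\big)^2.$$
Next, fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int y\psi(y)dy\ne0$. For $t\ge2\delta$ and $\chi\in C_c^\infty(0,2)$, let
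$$J^Y_t=\delta^{-H_*-1}\int\psi'\Big(\frac{t-s}\delta\Big)Y_{\lfloor ns\rfloor/n}\,ds,\qquad J_t(\chi,\widehat A)=\delta^{-5/2}\int\chi''\Big(\frac{t-s}\delta\Big)\widehat A_s\,ds.$$

Put $\psi_u=g_u*\psi'$ and $\psi_v=g_v*\psi'$. One of these is $\psi$ and the other is $g*\psi'$. The five functions
$$\psi_u,\quad\psi_v,\quad\psi_u',\quad\psi_v',\quad\psi''\tag{2.3}$$
are linearly independent on every open interval containing $\operatorname{supp}\psi$ and $\frac32$. Indeed, on $(1,\infty)$ the function $g*\psi'$ and its derivative are analytic, and they are asymptotic to nonzero multiples of $y^{H-5/2}$ and $y^{H-7/2}$. This leaves $\psi,\psi',\psi''$, which are independent because $\psi$ has compact support.

We can therefore choose $\chi_u\in C_c^\infty(0,2)$ with $\langle\chi_u,\psi_u\rangle=1$ and orthogonal to the other four functions in (2.3), and likewise $\chi_v$. Taking a fixed nonnegative cutoff times linear combinations of (2.3) makes both depend smoothly on $H$. Let $\chi_0$ be the one with $\langle\chi_0,\psi\rangle=1$.

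**Theorem 2.1.** *Suppose that Assumption (A) holds.*

1. *There are positive constants $c_0,c_1,c_2$, smooth in $H$, such that $Q^l$ estimates*
$$c_0|u|^2+c_1(l/n)^\gamma\,u\cdot v+c_2(l/n)^{2\gamma}|v|^2$$
*to order $n^{-1/2}$.*
2. *Let $n^{-1/2}\le\delta\le\frac12$, and let $\widehat A,\widehat A'$ estimate Itô processes $A,A'$ to order $\delta$. Then*
$$\int_{2\delta}^tJ_s(\psi,\widehat A)J_s(\chi_0,\widehat A')\,ds,\qquad\int_{2\delta}^tJ^Y_sJ_s(\chi_u,\widehat A)\,ds,\qquad\delta^{-\gamma}\int_{2\delta}^tJ^Y_sJ_s(\chi_v,\widehat A)\,ds,$$
*taken as zero for $t<2\delta$, estimate $DA\cdot DA'$, $u\cdot DA$ and $v\cdot DA$ to the orders $\delta^{1/2}$, $\delta^{1/2}$ and $\delta^\kappa$, respectively.*

The proof is in Appendix A. In Part 1, the lags $l=1,2,4$ give a Vandermonde system with nodes $1,2^\gamma,4^\gamma$. Solving it, we estimate $|u|^2$ to order $n^{-1/2}$ and $u\cdot v$ to order $n^{-\kappa}$. We also obtain a statistic $\widehat\Theta^\circ$ with the rate of [6]:
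$$\widehat\Theta^\circ-\Theta=O(n^{-(2\kappa-1/2)}).\tag{2.4}$$

## 3. Semiparametric estimation beyond the barrier

Define finite lists of *iterated volatilities* by
$$\mathcal T_1=\{|u|^2\},\qquad\mathcal T_{j+1}=\mathcal T_j\cup\{u\cdot DA,\ DA\cdot DA':A,A'\in\mathcal T_j\}.$$
Fix $k\ge1$. Let $V_k(t)$ be the span of $u_t$ and the vectors $DA_t$, $A\in\mathcal T_k$, and let $P_k(t)$ be the orthogonal projection onto it. Let $G_t$ be the Gram matrix of these vectors and $b_t$ the vector of their inner products with $v_t$. Then
$$\Theta_k:=\int_0^1|P_k(t)v_t|^2dt=\int_0^1b_t^\top G_t^\dagger b_t\,dt\le\Theta,$$
where $\dagger$ denotes the pseudoinverse.

**Assumption (E$_k$).** Assumption (A) holds, and:

1. The entries of $u,Du,\dots,D^{k-1}u$ are Itô processes, and $D^ku_t-D^ku_s=O(|t-s|^{1/2})$.
2. We have $1/|u_t|=O(1)$ and $1/\lambda_t=O(1)$, where $\lambda_t$ is the smallest positive eigenvalue of $G_t$.

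The first condition is a continuous version of the deep Itô structure in [7]. By Itô's formula, the elements of $\mathcal T_j$ are polynomials in $u,\dots,D^{j-1}u$. Hence those of $\mathcal T_k$ are Itô processes, and $(G,b)$ has increments $O(|t-s|^{1/2})$. The rank of $G$ need not be known.

Let $\mathcal P_k$ be the class of models that satisfy (E$_k$) with given $H$, $m$ and constants $(C_p)$, and in which
$$v_t\in V_k(t)\quad\text{for almost every }(t,\omega).\tag{3.1}$$
Then $\Theta=\Theta_k$. Condition (3.1) holds whenever $G_t$ has rank $m$. For $H<\frac12$, it also holds with $k=1$ if the noise variance is a smooth function of the efficient price with nonvanishing derivative.

The estimator is constructed as follows. Start from the estimator of $|u|^2$, and apply Theorem 2.1(2) successively with $\delta_j=n^{-2^{-j}}$, $j=1,\dots,k$. By induction, $\mathcal T_j$ is estimated to order $\delta_j$. After the last step, every entry of $x=(G,b)$ is estimated to order
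$$\eta=1/\lfloor\delta_k^{-\kappa}\rfloor\asymp n^{-\kappa/2^k}.$$
Call the result $\widehat x$, with its matrix part taken symmetric. For a symmetric matrix $G$ with eigenvalues $\lambda^{(i)}$ and orthonormal eigenvectors $e^{(i)}$, put
$$\Psi(G,b)=\sum_{i:\,\lambda^{(i)}>\eta^{1/4}}\frac{(e^{(i)}\cdot b)^2}{\lambda^{(i)}}.$$
Finally, set
$$\widehat\Theta_k=\eta\sum_{j=0}^{1/\eta-1}\Psi(\widetilde x_j),\qquad\widetilde x_j=\frac{\widehat x_{(j+1)\eta}-\widehat x_{j\eta}}\eta.$$

**Theorem 3.1.** *Suppose that Assumption (E$_k$) holds.*

1. *We have $\widehat\Theta_k-\Theta_k=O(n^{-\kappa/2^k})$. Hence, uniformly over $\mathcal P_k$, the better of $\widehat\Theta_k$ and $\widehat\Theta^\circ$ estimates $\Theta$ with error $O(r_n)$, where*
$$r_n=n^{-\max(\kappa/2^k,\ 2\kappa-1/2)}.$$
2. *There are versions of these estimators that do not use $H$ and, for every $H<\frac12$, attain the same rates in probability, with the same uniformity.*

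## 4. Statistical lower bounds

The two exponents in $r_n$ coincide at $\kappa_k=1/(4-2^{1-k})$. These thresholds are $\frac13,\frac27,\frac4{15},\dots$, and they decrease to $\frac14$.

**Table 1.** Optimal rates for $\Theta$.

| | $\kappa<\frac14$ | $\frac14<\kappa<\kappa_k$ | $\kappa_k\le\kappa<\frac12$ |
|---|---|---|---|
| Constant volatilities [6] | not identifiable | $n^{-(2\kappa-1/2)}$ | $n^{-(2\kappa-1/2)}$ |
| The class $\mathcal P_k$ | $n^{-\kappa/2^k}$ | $n^{-\kappa/2^k}$ | $n^{-(2\kappa-1/2)}$ |

**Theorem 4.1.** *Let $k\ge1$ and $m\ge k+1$, and let the constants defining $\mathcal P_k$ be sufficiently large. There is $c>0$ such that, for all $n$,*
$$\inf_{\widehat\Theta}\sup_{\mathcal P_k}\mathbb P\big(|\widehat\Theta-\Theta|\ge cr_n\big)\ge\tfrac14.$$
*The infimum runs over all estimators based on $Y$ at any $n$ deterministic times. The bound remains true for the subclass with $u\cdot v=0$.*

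We next show what can be identified without (3.1), when the whole path is observed.

**Assumption (M).** The coefficients $a,\sigma,\rho$ are functions of a diffusion $dX_t=\mu(X_t)dt+\Sigma(X_t)dW_t$ in $\mathbb R^d$, started at a fixed point. All five functions are in $C_b^\infty$, and $u$ vanishes nowhere.

For a smooth function $f$, write $Df=\Sigma^\top\nabla f$. Let $\mathcal A$ be the smallest set of functions that contains $|u|^2$ and $u\cdot v$ and is closed under
$$f\mapsto u\cdot Df,\qquad f\mapsto v\cdot Df,\qquad(f,\tilde f)\mapsto Df\cdot D\tilde f.$$
Put $U(x)=\operatorname{span}\{Df(x):f\in\mathcal A\}$, and let $P(x)$ be the orthogonal projection onto $U(x)+\mathbb Ru(x)$. We call the model *regular* if the following two conditions hold.

- There are $f_1,\dots,f_q\in\mathcal A$, $q\ge0$, such that $Df_1,\dots,Df_q$ are everywhere linearly independent and every $f\in\mathcal A$ is a function of $F=(f_1,\dots,f_q)$.
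- Either $u(x)\in U(x)$ for all $x$, written $u\in U$, or this holds for no $x$, written $u\notin U$.

These are constant-rank conditions. If $\Sigma\Sigma^\top$ is invertible, the rank theorem shows that they hold locally around every point of an open dense set.

**Theorem 4.2.** *Suppose that Assumption (M) holds.*

1. *There is a Borel functional of the path of $Y$, depending only on $H$, that equals $\int_0^1|Pv|^2(X_t)\,dt$ almost surely in every such model.*
2. *If the model is regular and $u\in U$, then $\Theta$ itself is a Borel functional of $Y$. This functional depends only on $H$ and on the operations that produce $f_1,\dots,f_q$.*
3. *Let the model be regular with $u\notin U$, and let $\kappa<\frac14$. Define $\overline Y$ by replacing $v$ with $Pv$ in (2.1). Then the law of $(F(X),Y)$ is absolutely continuous with respect to that of $(F(X),\overline Y)$. In particular, an estimator that is consistent for the target $\int_0^1|Pv|^2(X_t)\,dt$ of the model $\overline Y$ has this same limit when applied to $Y$.*

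So for $\kappa<\frac14$ there are exactly two ways to see the smoother component of a regular model. One can correlate it with observable Brownian motions, as in Part 1. Or one can reconstruct the rougher component from the volatility factors and subtract it, as in Part 2.

**Corollary 4.3.** *Let $H>\frac34$, and consider a regular model in which $\rho(X)$ is not almost surely identically zero. Then $Y$ is a semimartingale in its own filtration if and only if $\sigma\notin U$ and $(P\rho)(X)\equiv0$ almost surely.*

**Remark 4.4.** Full identification is generic. Let $d\ge m-1\ge1$, $A^1=|u|^2$ and $A^{j+1}=|DA^j|^2$. At a given point, $\det(u,DA^1,\dots,DA^{m-1})$ is a polynomial in finitely many derivatives of $(u,\Sigma)$. The example (5.2) below shows that this polynomial is not zero. Suppose that the coefficients are analytic, that the determinant is nonzero at one point, and that $X_t$ has a density for $t>0$. Then $P(X_t)$ is almost surely the identity, and Part 1 recovers $\Theta$ for every $H\neq\frac12$.

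## 5. Proof of Theorems 3.1, 4.1, 4.2, Corollary 4.3 and Theorem 1.1

Let $I^\gamma f(t)=\Gamma(\gamma)^{-1}\int_0^t(t-s)^{\gamma-1}f(s)ds$ and $c_H=\Gamma(H+\frac12)/K_H$. Put $R=c_HI^\gamma$ if $H>\frac12$, and $R=c_H^{-1}I^\gamma$ if $H<\frac12$. In the first case let $Y^\natural=Y$, and in the second let $Y^\natural=RY$. The beta integral and the stochastic Fubini theorem give
$$R^*[g_u(t-\cdot)]=g_v(t-\cdot),\qquad Y^\natural=\int_0^\cdot a^\natural\,ds+\int_0^\cdot u\cdot dW+R\Big(\int_0^\cdot v\cdot dW\Big).\tag{5.1}$$
Here $R^*$ is the adjoint in $L^2[0,1]$, and $a^\natural$ is $a$ or $Ra$. Since $R$ is injective on continuous functions, $Y$ and $Y^\natural$ determine each other.

**Proof of Theorem 3.1.** *Part 1.* Let $\tau=\eta^{1/4}$, fix $j$, and write $\lambda=\lambda_{j\eta}$. Suppose that $\lambda\ge4\tau$ and $|(G,b)-x_{j\eta}|\le\tau$. Then the spectrum of $G$ lies in $[-\tau,\tau]\cup[\frac34\lambda,|G_{j\eta}|+\frac14\lambda]$. Therefore
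$$\Psi(G,b)=\frac1{2\pi i}\oint z^{-1}\,b^\top(z-G)^{-1}b\,dz,$$
where the contour is the boundary of $[\frac\lambda2,|G_{j\eta}|+\frac\lambda2]\times[-\frac\lambda2,\frac\lambda2]$. On this ball, the first two derivatives of $\Psi$ are thus bounded by a polynomial in $|x_{j\eta}|$ and $1/\lambda$.

Set $Z_j=\nabla\Psi(x_{j\eta})\mathbf 1_{\{\lambda\ge4\tau\}}$. It is $\mathcal F_{j\eta}$-measurable and $O(1)$. By (2.2),
$$\widetilde x_j=\eta^{-1}\int_{j\eta}^{(j+1)\eta}x_s\,ds+S_{(j+1)\eta}-S_{j\eta}+O(\eta).$$
Let $y$ be either $\widetilde x_j$ or $x_s$ with $s\in[j\eta,(j+1)\eta]$. Then $y-x_{j\eta}=O(\eta^{1/2})$. The events $\{\lambda<4\tau\}$ and $\{|y-x_{j\eta}|>\tau\}$ have probability smaller than any power of $\eta$, while $\Psi(G,b)\le|b|^2/\tau$ always. Taylor's formula therefore gives
$$\Psi(y)=\Psi(x_{j\eta})+Z_j\cdot(y-x_{j\eta})+O(\eta).$$
For the same reason, $\Psi(x_s)=|P_k(s)v_s|^2+O(\eta)$. Subtracting the expansions and summing over $j$ yields
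$$\widehat\Theta_k-\Theta_k=\eta\sum_jZ_j\cdot(S_{(j+1)\eta}-S_{j\eta})+O(\eta).$$
The sum is the integral of a predictable $O(1)$ process against $S$. It is $O(1)$ by the Burkholder–Davis–Gundy (BDG) inequality. Together with (2.4), this proves Part 1.

*Part 2.* We first construct a pilot estimator of $H<\frac12$. For $j=0,\dots,3$, let $q_j$ be $2^{-j}$ times the sum of squared second differences at lag $2^j$. Put $\varrho=2^{-\gamma}$ and $e_j=n^{2H-1}(q_{j+1}-q_j)$. Theorem 2.1(1) gives
$$e_j=y_0\varrho^{2j}+y_1\varrho^j+O(n^{-1/2}),\qquad j=0,1,2,$$
with $y_0,1/y_0=O(1)$ and $y_1=O(n^{-\gamma})$. Up to errors $O(n^{-1/2})$ in its coefficients, the cubic $e_0z^3-e_1(z^2+z)+e_2$ equals
$$(z-\varrho)\big[y_0(z+\varrho)(z-\varrho^2)+y_1(z^2-\varrho)\big].$$
With probability tending to one, the latter has three well-separated real roots, of which $\varrho$ is the largest. The roots of the empirical cubic do not depend on the factor $n^{2H-1}$. Its largest real root $\widehat\varrho$ therefore gives a statistic $\widehat H=\frac12+\log_2\widehat\varrho=H+O_{\mathbb P}(n^{-1/2})$, uniformly over the class.

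Following Le Cam's discretization device, round $\widehat H$ to $n^{-1/2}\mathbb Z\cap(0,\frac12)$. With arbitrarily high probability it then takes one of boundedly many values. By a union bound, it suffices to analyze the construction with a deterministic $H'=H+O(n^{-1/2})$ in place of $H$.

This substitution multiplies all $Q^l$ by $n^{2(H'-H)}=1+O(n^{-1/2}\log n)$, and changes the remaining weights in the Vandermonde step by $O(n^{-1/2})$. So (2.4) is preserved, $u\cdot v$ is still estimated to order $n^{-\kappa}$, and $n^{2(H'-H)}|u|^2$ is estimated to order $n^{-1/2}$.

The functions $\chi_u,\chi_v$ change by $O(n^{-1/2})$ in $C^2$, and all powers of $\delta_j$ change by factors $1+O(n^{-1/2}\log n)$. Since $\delta_j^{1/2}\ge n^{-1/4}$, the expansions (A.1) and (A.2) of the filters are unchanged. The remaining deterministic factors are absorbed into $\alpha$ in (2.2). Finally, $\eta$ and the two competing rates change by bounded factors. The proof of Part 1 now applies. ∎

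For Theorem 4.1, we may take $m=k+1$. Write $W=(W^0,\dots,W^k)$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_k$. Let $\varphi=2+\tanh$, $a=0$, $\theta\in[1,2]$ and
$$\begin{gathered}X^k=W^k,\qquad X^j=\int_0^\cdot\varphi(X^{j+1}_s)\,dW^j_s\quad(1\le j<k),\\ u=\sqrt{1+\varphi(X^1)^2}\;\mathbf e_0,\qquad v=\theta\,\mathbf e_k.\end{gathered}\tag{5.2}$$
Let $\mathbb P^n_\theta$ be the law of the $n$ observations. The following estimate is proved in Section 6.

**Proposition 5.1.** *For $\theta,\theta'\in[1,2]$, we have $\mathrm{KL}(\mathbb P^n_\theta\,\|\,\mathbb P^n_{\theta'})\lesssim(\theta-\theta')^2r_n^{-2}$.*

**Proof of Theorem 4.1.** We check that (5.2) belongs to $\mathcal P_k$. All coefficients are $C_b^\infty$ functions of $X$, which gives (A) and the first condition in (E$_k$).

Let $A^1=|u|^2$ and $A^{j+1}=|DA^j|^2\in\mathcal T_{j+1}$. By induction, $A^j=f_j(X^1,\dots,X^j)$ for $j\le k$, where
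$$\partial_1f_1=2(\varphi\varphi')(x_1),\qquad\partial_{j+1}f_{j+1}=2(\partial_jf_j)^2(\varphi\varphi')(x_{j+1}).$$
So the matrix with rows $u,DA^1,\dots,DA^k$ is bounded and triangular. Its diagonal entries have all negative moments, because $1/\varphi'=\cosh^2$ and the $X^j$ are sub-Gaussian. Adding rows cannot decrease its least singular value. Hence $1/\lambda_t=O(1)$ and $V_k=\mathbb R^m$.

In this model, $\Theta=\theta^2$. Take $\theta=1$ and $\theta'=1+cr_n$. For small $c$, Proposition 5.1 and Pinsker's inequality bound the total variation distance by $\frac12$. The two targets differ by at least $2cr_n$, so the two-point argument [18, Chapter 2] gives the claim. ∎

Theorem 4.2(3) rests on a non-Gaussian form of Cheridito's theorem, proved in Section 7. The volatility of $M$ in it may depend on the past of $B$ in any way.

**Proposition 5.2.** *In a common filtration, let $B$ be a Brownian motion and $b$ a bounded predictable process. Let $M$ be a continuous martingale with $[M,B]=0$ and $d[M]_t\le C_0\,dt$. Let $K$ be a deterministic kernel with $|K(t,s)|\le C_0(t-s)^{\gamma-1}\mathbf 1_{\{s<t\}}$, where $\gamma\in(\frac14,\frac12)$. Then the law of*
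$$\xi_t=B_t+\int_0^tb_s\,ds+\int_0^t\Big(\int_s^tK(r,s)\,dr\Big)dM_s,\qquad t\in[0,1],$$
*is absolutely continuous with respect to Wiener measure.*

We also need a standard fact about enlargement.

**Lemma 5.3.** *Let $M$ be a continuous square-integrable $\mathbb F$-martingale orthogonal to a vector $\mathbb F$-Brownian motion $N$. Then $M$ is a martingale in $(\mathcal F_t\vee\sigma(N))_t$.*

*Proof.* For a bounded $\sigma(N)$-measurable $Z$, the martingale $Z_t=\mathbb E[Z\mid\mathcal F_t]$ is a constant plus a stochastic integral against $N$. Thus $M_tZ_t$ is a martingale, which gives $\mathbb E[(M_t-M_s)Z\mid\mathcal F_s]=0$. ∎

**Proof of Theorem 4.2.** *Part 1.* Apply Theorem 2.1 with $n=4^j$ and $\delta=2^{-j}$. All errors decay geometrically in $j$, so the convergence is almost sure. Theorem 2.1(1) recovers the primitives of $|u|^2$ and $u\cdot v$ at rational times. By continuity, it recovers these two processes.

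Once $A=f(X)$ has been recovered, we may use $\widehat A_t=\int_0^tA_sds$ in Theorem 2.1(2). By induction, each $f(X)$ with $f\in\mathcal A$ is a nonanticipating Borel functional of $Y$. This functional depends only on $H$ and the operations defining $f$.

Now enumerate $\mathcal A$ by these operations. Then $|Pv|^2(X_t)$ is the increasing limit of the quantities $b_t^\top G_t^\dagger b_t$ formed from $u$ and finitely many $Df$. All their entries have been recovered.

*Part 2.* Let $\Phi=F(X)$ and $\Lambda=(Df_i\cdot Df_j)_{i,j\le q}$. Then $u=\sum_iw_iDf_i$ with $w=\Lambda^{-1}(u\cdot Df_i)_{i\le q}$. The continuous processes $w(X)$ and $\Phi$ are functionals of $Y$. By pathwise stochastic integration [13], so is $\int w(X)\cdot d\Phi$. By (5.1),
$$Y^\natural-\int_0^\cdot w(X)\cdot d\Phi=R\Big(\int_0^\cdot v\cdot dW\Big)+\int_0^\cdot\widetilde a\,ds,\tag{5.3}$$
where $\widetilde a$ has bounded paths. Applying $R^{-1}$ gives $\int v\cdot dW$ plus a multiple of $I^{1-\gamma}\widetilde a$. The latter is Hölder continuous of order $1-\gamma>\frac12$. Hence the dyadic quadratic variation of the sum is $\Theta$.

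*Part 3.* The map $F$ is a submersion. Its image is therefore open, and each $f\in\mathcal A$ is a smooth function of $F$. Let $E$ be $\Lambda^{-1/2}$ times the matrix with rows $Df_i$, so that the rows of $E$ form an orthonormal basis of $U$. Decompose
$$u=E^\top u^0+u^1e,\qquad v=E^\top v^0+v^1e+(v-Pv),$$
where $e\perp U$ is a unit vector and $u^1>0$. The coefficients
$$u^0=Eu,\qquad v^0=Ev,\qquad u^1=(|u|^2-|u^0|^2)^{1/2},\qquad v^1=(u\cdot v-u^0\cdot v^0)/u^1$$
are smooth functions of $F$. Put
$$N=\int E\,dW,\qquad B=\int e\cdot dW,\qquad M=\int(v-Pv)\cdot dW.$$
Then $(N,B)$ is a Brownian motion, and $M$ is orthogonal to it with bounded bracket density.

Fix an open neighborhood of $\Phi_0$ that is relatively compact in the image of $F$, and let $\tau$ be the exit time of $\Phi$ from it. We have $d\Phi=\Lambda^{1/2}(dN+\vartheta\,dt)$, where $\vartheta$ is bounded up to $\tau$. Pass to the equivalent Girsanov measure under which $\widetilde N=N+\int_0^{\cdot\wedge\tau}\vartheta\,dt$ is a Brownian motion. The stated properties of $B$ and $M$ persist. Since $\Lambda^{1/2}$ is a locally Lipschitz function of $\Phi$, pathwise uniqueness shows that $\tau$ and $\Phi_{\cdot\wedge\tau}$ are functionals of $\widetilde N$.

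Evaluate $u^0,v^0,u^1,v^1$ at $\Phi_{\cdot\wedge\tau}$. On $\{\tau\ge1\}$, the process $Y^\natural$ equals
$$\int u^0\cdot d\widetilde N+R\Big(\int v^0\cdot d\widetilde N\Big)+\bigg[\int a'\,ds+\int u^1dB+R\Big(\int v^1dB\Big)+RM\bigg]\tag{5.4}$$
with a bounded predictable $a'$. The process $\overline Y^\natural$ equals the same expression without $RM$.

Now condition on $\widetilde N$. The first two terms of (5.4) become deterministic, as do $u^1$ and $v^1$. By Lemma 5.3, $B$ remains a Brownian motion and $M$ an orthogonal martingale.

Consider the operator $\mathcal Sf=u^1f+R(v^1f)$ on $L^2[0,1]$. The functions $1/u^1$ and $v^1$ are bounded. Thus the $j$th term of the Neumann series for $\mathcal S^{-1}$, $j\ge1$, has a Volterra kernel bounded by $C^j(t-s)^{j\gamma-1}/\Gamma(j\gamma)$. Consequently $\mathcal S$ is invertible and $\mathcal S^{-1}a'$ is bounded and predictable. Moreover, $K=\mathcal S^{-1}R$ has a Volterra kernel bounded by $C(t-s)^{\gamma-1}$.

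At time $t$, the square bracket in (5.4) equals $\xi(\mathcal S^*\mathbf 1_{[0,t]})$, where
$$\xi(h)=\int h\,dB+\int h\,\mathcal S^{-1}a'\,ds+\int K^*h\,dM.$$
The map $h\mapsto\xi(h)$ is continuous in mean square. Approximating $h$ rapidly by step functions expresses $\xi(h)$ as a Borel functional of the path $\xi_t=\xi(\mathbf 1_{[0,t]})$. The same functional works with and without $M$.

Since $\gamma>\frac14$, Proposition 5.2 shows that the law of this path is absolutely continuous with respect to Wiener measure. Without $M$, it is equivalent to Wiener measure by Girsanov's theorem. This proves the required absolute continuity conditionally on $\widetilde N$, and hence on $\{\tau\ge1\}$. Let the neighborhood exhaust the image of $F$ to obtain the general statement.

The last assertion follows because $|Pv|^2=|v^0|^2+(v^1)^2$ is a function of $F$. ∎

**Proof of Corollary 4.3.** Here $u=\sigma$ and $v=\rho$. The semimartingale property is preserved under absolutely continuous changes of measure, and under passage to a smaller filtration to which the process is adapted [17, Theorems II.2 and II.4]. If $\sigma\notin U$ and $(P\rho)(X)\equiv0$, then $\overline Y=\int a\,ds+\int\sigma\cdot dW$. Theorem 4.2(3) therefore gives sufficiency.

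Conversely, suppose that $Y$ is a semimartingale in its own filtration $\mathbb G$. By the proof of Theorem 4.2(1), each $f(X)$ with $f\in\mathcal A$ is $\mathbb G$-adapted, and hence a $\mathbb G$-semimartingale.

Assume first that $\sigma\in U$. Then (5.3) is a continuous $\mathbb G$-semimartingale that is Hölder continuous of every order below $H$. It therefore has finite variation, and so does $Z=R(\int\rho\cdot dW)$. The sum of the squared second differences of $Z$ at mesh $1/n$ is then almost surely $o(n^{-H+\varepsilon})$ for every $\varepsilon>0$. But by Lemma A.1(b), $n^{2H-1}$ times this sum tends to $c_2\Theta$ in probability. As $H<1$, this forces $\Theta=0$, a contradiction. Hence $\sigma\notin U$.

To prove $(P\rho)(X)\equiv0$, choose $\chi\in C_c^\infty(1,2)$ with $\int\chi=0$ and $\langle g*\psi',\chi\rangle=1$. Let $(A,x)$ be $(f(X),Df(X))$ for some $f\in\mathcal A$, or $(Y,\sigma)$. Define, through integration by parts,
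$$J_t=\delta^{-1/2}\int\psi\Big(\frac{t-s}\delta\Big)dY_s,\qquad L_t=\delta^{-1/2}\int\chi\Big(\frac{t-s}\delta\Big)dA_s.$$
In the notation of Appendix A, $J_t$ has the expansion (A.2). Also $L_t=I_t(\chi,x)+O(\delta^{1/2})$, with an additional term $\delta^\gamma I_t(g*\chi',\rho)$ if $A=Y$. Disjointness of supports gives $\langle\psi,\chi\rangle=\langle\psi,g*\chi'\rangle=0$. So Lemma A.1(a) yields, as $\delta\to0$,
$$\delta^{-\gamma}\int_{2\delta}^TJ_tL_t\,dt\ \xrightarrow{\ \mathbb P\ }\ \int_0^T\rho_s\cdot x_s\,ds.$$

The left side equals $\int\delta^\kappa\pi_s\,dY_s$, where $\pi_s=\delta^{-1}\int_{2\delta}^T\psi(\frac{t-s}\delta)L_t\,dt$. The process $\pi$ is $\mathbb G$-predictable, because $L_t$ is $\mathcal G_{t-\delta}$-measurable. Hölder's inequality gives
$$\sup_s|\pi_s|\lesssim\delta^{-1/p}\Big(\int_{2\delta}^T|L_t|^pdt\Big)^{1/p}.$$
Taking $p>1/\kappa$ shows that $\delta^\kappa\pi\to0$ uniformly in probability. Since $Y$ is a $\mathbb G$-semimartingale, the stochastic integral tends to zero. Thus $\rho\cdot x\equiv0$ for each of the countably many choices of $x$. ∎

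**Proof of Theorem 1.1.** In Part 1, $u=(0,\varphi(B))$, $v=(\sigma,0)$ and $D|u|^2=(2\varphi\varphi'(B),0)$. So (E$_1$) holds with $V_1=\mathbb R^2$, and Theorem 3.1(2) applies.

In Part 2, the model is regular with $F=\varphi^2$, and $U$ is spanned by $(r,r',r'')$. Thus $\sigma\in U$ exactly when $|r|=1$, and $P\rho=0$ exactly when $r'=0$. Apply Corollary 4.3. ∎

## 6. Proof of Proposition 5.1

We use the chain rule, data processing and joint convexity for the KL divergence. We also use that, for covariance matrices with spectra in a fixed compact subset of $(0,\infty)$,
$$\mathrm{KL}\big(\mathcal N(\mu_1,\Sigma_1)\,\|\,\mathcal N(\mu_2,\Sigma_2)\big)\lesssim|\mu_1-\mu_2|^2+\|\Sigma_1-\Sigma_2\|_{\rm HS}^2,\tag{6.1}$$
uniformly in the dimension. Whenever $1/\delta$ is an integer, *blocks* are the intervals of the regular partition of $[0,1]$ with mesh $\delta$.

Let $t_1,\dots,t_n$ be the observation times, which we may take distinct and positive. Let $e_1,\dots,e_n$ be an orthonormal basis of the span of the functions $g_u(t_i-\cdot)$ in $L^2[0,1]$. By (5.1), the data are equivalent to the variables $\int e_i\,u\cdot dW+\theta\int R^*e_i\,dW^k$. Conditioning on $W^1,\dots,W^k$ shows that this vector has the law of $y+z$, where
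$$y_i=\zeta_i+\theta\int R^*e_i\,dW^k,\qquad z_i=\int e_i\,\varphi(X^1)\,dW^0,$$
and $\zeta\sim\mathcal N(0,I_n)$ is independent of $W$. It suffices to bound the divergence when both $y$ and $z$ are observed. The advantage is that $y$ is Gaussian, while the law of $z$ given $W^k$ does not involve $\theta$.

Say that a Markov kernel $x\mapsto\mathsf Q_x$ on $C[0,1]$ has *precision at most $N$* if
$$\mathrm{KL}(\mathsf Q_x\|\mathsf Q_{x'})\le\int|x-x'|^2\,d\nu\qquad\text{for all }x,x',$$
for some measure $\nu$ on $[0,1]$ of mass at most $N$.

**Lemma 6.1.** *The conditional law of $z$ given $W^k$ has precision $\lesssim n^{2^{1-k}}$.*

*Proof.* Given $X^1=x$, the vector $z$ is centered Gaussian with covariance $(\int e_ie_j\varphi(x)^2)_{i,j}$, which lies between $I_n$ and $9I_n$. By (6.1) and Bessel's inequality, the divergence between two inputs is $\lesssim\sum_i\int e_i^2|x-x'|^2$. So this kernel has precision $\lesssim n$.

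The kernel from $W^k$ to $z$ is obtained by composing it $k-1$ times with the random map $x\mapsto\mathsf X=\int\varphi(x)\,dB$, using independent Brownian motions. It remains to show that each composition turns precision $N\ge1$ into precision $\lesssim\sqrt N$.

Reveal the increments $\Delta_I$ of $\mathsf X$ over the blocks $I$. For two inputs, put $\varepsilon_I=\int_I|x-x'|^2$. By (6.1), applied after rescaling, the increments contribute $\lesssim\delta^{-1}\sum_I\varepsilon_I$ to the divergence.

Given the increments, $\mathsf X$ can be realized on $I=[s,s+\delta]$ as
$$\mathsf X_t=\mathsf X_s+Z_t+p_t(\Delta_I-Z_{s+\delta}),\qquad Z_t=\int_s^t\varphi(x)\,d\widetilde B,\qquad p_t=\frac{\int_s^t\varphi(x)^2}{\int_I\varphi(x)^2},$$
with an independent Brownian motion $\widetilde B$. Construct $\mathsf X'$ from $x'$ with the same increments and the same $\widetilde B$. Then
$$\mathbb E|Z_t-Z'_t|^2\lesssim\varepsilon_I,\qquad|p_t-p'_t|^2\lesssim\varepsilon_I/\delta,\qquad\mathbb E|\Delta_I-Z_{s+\delta}|^2\lesssim\delta.$$
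Hence $\mathbb E|\mathsf X_t-\mathsf X'_t|^2\lesssim\varepsilon_I$ on $I$.

By the chain rule and convexity, the divergence of the composed kernel is $\lesssim\sum_I(\delta^{-1}+\nu(I))\varepsilon_I$. This is the integral of $|x-x'|^2$ against a measure of mass $\lesssim\delta^{-1}+\delta N$. Choose $1/\delta=\lceil\sqrt N\rceil$. ∎

**Lemma 6.2.** *Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto functions constant on blocks. Then $\|R(1-\Pi)\|\lesssim\delta^\gamma$ and $\|R\Pi\|^2_{\rm HS}\lesssim\delta^{-2\kappa}$. The $j$th singular value of $R$ is $\lesssim j^{-\gamma}$.*

*Proof.* If $\Pi f=0$, the primitive $f_1$ of $f$ vanishes at all block endpoints, so $\|f_1\|_2\le\delta\|f\|_2$. Extend both by zero. Plancherel's theorem and Hölder's inequality give
$$\|Rf\|_2^2\lesssim\int|\omega|^{-2\gamma}|\widehat f(\omega)|^2d\omega\lesssim\|f\|_2^{2-2\gamma}\|f_1\|_2^{2\gamma}\le\delta^{2\gamma}\|f\|_2^2.$$
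Since $R\Pi$ has rank at most $1/\delta$, the bound on the singular values follows. Finally, $I^\gamma\mathbf 1_{[0,1]}\in L^2(0,\infty)$ because $\gamma<\frac12$. Scaling gives $\|R(\delta^{-1/2}\mathbf 1_I)\|_2^2\lesssim\delta^{2\gamma}$ for each of the $1/\delta$ blocks. ∎

**Proof of Proposition 5.1.** Take $1/\delta=\lceil n^{2^{-k}}\rceil$, and let $w(f)=\int f\,dW^k$. Let $\mathsf E f=(\langle e_i,f\rangle)_{i\le n}$, $T_0=\mathsf ER\Pi$ and $T=\mathsf ER(1-\Pi)$. These operators have finite rank and uniformly bounded norms, and
$$y=\zeta+\theta T_0w+\theta Tw.$$
We additionally reveal $\Pi w$, that is, the values of $W^k$ at the block endpoints. Its law does not depend on $\theta$.

Given $\Pi w$, the vector $y$ is Gaussian with mean $\theta T_0w$ and covariance $\Sigma_\theta=I_n+\theta^2TT^*$. By (6.1) and Lemma 6.2, its contribution to the divergence is at most a constant times
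$$(\theta-\theta')^2\big(\|T_0\|_{\rm HS}^2+\|TT^*\|_{\rm HS}^2\big)\lesssim(\theta-\theta')^2\Big(\delta^{-2\kappa}+\sum_{j\le n}j^{-4\gamma}\Big).\tag{6.2}$$

It remains to treat $z$ given $(\Pi w,y)$. Its law is the kernel of Lemma 6.1 averaged over the conditional law of $W^k$. We couple these conditional laws. Let $(\zeta',w')$ be an independent copy of $(\zeta,w)$, and put $h_t=(1-\Pi)\mathbf 1_{[0,t]}$. For $\vartheta\in[1,2]$, define
$$\Xi_\vartheta=\vartheta\Sigma_\vartheta^{-1}(y-\vartheta T_0w-\zeta'-\vartheta Tw'),\qquad W^{[\vartheta]}_t=w(\Pi\mathbf 1_{[0,t]})+w'(h_t)+(Th_t)\cdot\Xi_\vartheta.$$
By Gaussian regression, for fixed $(\Pi w,y)$ the process $W^{[\vartheta]}$ has the conditional law of $W^k$ under the parameter $\vartheta$.

When $y$ is generated under $\theta$, the vector $\Xi_\theta-\Xi_{\theta'}$ is a linear image of $(\zeta,w,\zeta',w')$ under an operator of norm $\lesssim|\theta-\theta'|$. Also $\|h_t\|_2^2\le\delta$, so $|Th_t|^2\lesssim\delta^{1+2\gamma}$. Therefore
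$$\sup_t\mathbb E\big|W_t^{[\theta]}-W_t^{[\theta']}\big|^2\lesssim(\theta-\theta')^2\delta^{1+2\gamma}.$$
By convexity and Lemma 6.1, the contribution of $z$ is
$$\lesssim(\theta-\theta')^2\,n^{2^{1-k}}\delta^{1+2\gamma}\lesssim(\theta-\theta')^2\delta^{-2\kappa}.$$

Finally, $\delta^{-2\kappa}\asymp n^{2\kappa/2^k}$, and the sum in (6.2) is $\lesssim n^{4\kappa-1}+\log(2n)$. Both are $\lesssim r_n^{-2}$. ∎

## 7. Proof of Proposition 5.2

We use the classical truncated second moment method. By Girsanov's theorem we may assume $b=0$, since the change of measure does not affect the martingale property of $M$. Put
$$K_\varepsilon(t,s)=K(t,s)\mathbf 1_{\{t-s>\varepsilon\}},\qquad z_t=\int_0^tK_\varepsilon(t,s)\,dM_s,\qquad\xi^\varepsilon=B+\int_0^\cdot z_t\,dt.$$
As $\varepsilon\to0$, we have $\xi^\varepsilon\to\xi$ in $L^2(\Omega\times[0,1])$.

For fixed $\varepsilon$, the variables $z_t$ are uniformly sub-Gaussian, so Novikov's condition holds on short intervals. Hence there is $\mathbb Q\sim\mathbb P$ under which $\xi^\varepsilon$ is a Brownian motion and $M$ is an orthogonal martingale, with
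$$\frac{d\mathbb P}{d\mathbb Q}=\mathcal Z=\exp\Big(\int_0^1z\,d\xi^\varepsilon-\frac12\int_0^1z^2dt\Big).$$
Define
$$q(s,s')=\int_0^1K_\varepsilon(t,s)K_\varepsilon(t,s')\,dt,\qquad\phi_s=\int_0^sq(s,s')\,dM_{s'},\qquad\Omega_L=\Big\{\int_0^1\phi_s^2\,ds\le L\Big\}.$$
We have $|q(s,s')|\lesssim|s-s'|^{2\gamma-1}$, which is square-integrable because $\gamma>\frac14$. Thus $\mathbb P(\Omega_L^c)\le C/L$, uniformly in $\varepsilon$.

Under $\mathbb Q$, let $\widetilde M$ be a conditionally independent copy of $M$ given $\xi^\varepsilon$. Mark the objects built from it with a tilde. We claim that, in the filtration generated by $(\xi^\varepsilon,M,\widetilde M)$, these three processes are mutually orthogonal martingales and $\xi^\varepsilon$ is a Brownian motion.

Indeed, by Lemma 5.3, $M$ and $\widetilde M$ are independent martingales given $\xi^\varepsilon$. So $M$, $\widetilde M$ and $M\widetilde M$ are martingales. The conditional law of $M|_{[0,t]}$ given $\xi^\varepsilon$ depends only on $\xi^\varepsilon|_{[0,t]}$. Hence the increments of $\xi^\varepsilon$ after $t$ are independent of the joint past. The brackets of $\xi^\varepsilon$ with $M$ and $\widetilde M$ vanish because they are determined by the laws of the pairs. This proves the claim.

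Since $[M,\widetilde M]=0$, the product formula and the stochastic Fubini theorem give
$$\int_0^1z_t\widetilde z_t\,dt=N_1,\qquad N=\int_0^\cdot\widetilde\phi\,dM+\int_0^\cdot\phi\,d\widetilde M.$$
The martingale $N$ is orthogonal to $\xi^\varepsilon$, and $[N]_1\le2C_0L$ on $\Omega_L\cap\widetilde\Omega_L$. Writing $\mathcal E$ for the stochastic exponential, we obtain
$$\mathcal Z\widetilde{\mathcal Z}=\mathcal E\Big(\int(z+\widetilde z)\,d\xi^\varepsilon+N\Big)_1\exp\big(\tfrac12[N]_1\big).$$
The first factor has mean at most one. Therefore
$$\mathbb E_{\mathbb Q}\Big[\mathbb E_{\mathbb Q}[\mathcal Z\mathbf 1_{\Omega_L}\mid\xi^\varepsilon]^2\Big]=\mathbb E_{\mathbb Q}\big[\mathcal Z\widetilde{\mathcal Z}\,\mathbf 1_{\Omega_L\cap\widetilde\Omega_L}\big]\le e^{C_0L}.$$

Let $\mathbb W$ be Wiener measure on $L^2[0,1]$. By the Cauchy–Schwarz inequality, every open set $\mathcal U$ satisfies
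$$\mathbb P(\xi^\varepsilon\in\mathcal U)\le C/L+e^{C_0L/2}\,\mathbb W(\mathcal U)^{1/2}.$$
The portmanteau theorem transfers this bound to $\xi$. By outer regularity, every $\mathbb W$-null set has probability at most $C/L$ under the law of $\xi$. Let $L\to\infty$. ∎

## Appendix A. Proof of Theorem 2.1

For a kernel $h$ and a predictable process $x$, write
$$I_t(h,x)=\delta^{-1/2}\int_0^th\Big(\frac{t-s}\delta\Big)x_s\cdot dW_s.$$

**Lemma A.1.** *Let $h_1,h_2\in L^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $|h_i(y)|\lesssim y^{-3/2}$ for large $y$. Assume one of the following.*

*(a) The measure $\nu$ is Lebesgue measure on $(0,\infty)$, the $h_i$ are bounded, and the processes $x^1,x^2$ are $\delta$-bounded.*

*(b) The measure $\nu$ has mass $\delta$ at each of $\delta,2\delta,\dots$, and the $x^i$ are $O(1)$ with increments $O(|t-s|^{1/2})$.*

*If $\xi_t^i=I_t(h_i,x^i)+O(\delta^{1/2})$, then $\xi^i_t=O(1)$, and $T\mapsto\int_{(0,T]}\xi_t^1\xi_t^2\,\nu(dt)$ estimates $\langle h_1,h_2\rangle\,x^1\cdot x^2$ to order $\delta^{1/2}$. The statement extends bilinearly to finite sums of such integrals.*

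*Proof.* For $t>0$ and $s\le1$, let $I^i_t(s)$ be the integral defining $I_t(h_i,x^i)$, stopped at $s$. The BDG and Minkowski inequalities give, for $s\le t$,
$$\|I^i_t(s)\|_{L^p}^2\lesssim\delta^{-1}\int_0^sh_i\Big(\frac{t-r}\delta\Big)^2\|x^i_r\|^2_{L^p}\,dr\lesssim\Big(1+\frac{t-s}\delta\Big)^{-2}.$$
In particular, $\xi^i_t=O(1)$. The remainders in $\xi^i$ contribute only to $\alpha$ and to the last term in (2.2), so we drop them. The same bound gives
$$\int_{(0,T]}\xi_t^1\xi_t^2\,\nu(dt)=\int_{(0,\infty)}I^1_t(T)I_t^2(T)\,\nu(dt)+O(\delta).$$

By Itô's formula and Fubini's theorem, the integral on the right equals
$$\int_0^T\omega_s\,x^1_s\cdot x^2_s\,ds+\delta^{1/2}\int_0^T\beta_s\cdot dW_s,$$
where
$$\omega_s=\frac1\delta\int(h_1h_2)\Big(\frac{t-s}\delta\Big)\nu(dt),\qquad\beta_s=\frac1\delta\int\Big[h_1\Big(\frac{t-s}\delta\Big)I^2_t(s)x^1_s+h_2\Big(\frac{t-s}\delta\Big)I^1_t(s)x^2_s\Big]\nu(dt).$$
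Hölder's inequality gives
$$\|\beta_s\|_{L^p}\lesssim\big(\|x^1_s\|_{L^{2p}}+\|x_s^2\|_{L^{2p}}\big)\,\frac1\delta\int(|h_1|+|h_2|)\Big(\frac{t-s}\delta\Big)\nu(dt).$$
The last factor is constant in case (a). In case (b), it is $\delta$-periodic with bounded mean square, since $\sum_j\|h_i\|_{L^2(j,j+1)}<\infty$. In both cases, $\beta$ is $\delta$-bounded.

In case (a), $\omega_s=\langle h_1,h_2\rangle$ and we are done. In case (b), $\omega$ is $\delta$-periodic with mean $\langle h_1,h_2\rangle$ and bounded absolute mean. Freezing $x^1\cdot x^2$ shows that $(\omega-\langle h_1,h_2\rangle)\,x^1\cdot x^2$ has integral $O(\delta^{3/2})$ over each full period. These terms go into $\alpha$, and the final incomplete period contributes $O(\delta)$. ∎

**Proof of Theorem 2.1.** *Part 1.* Take $\delta=1/n$. Let $h_u^l(y)=g_u(y)-2g_u(y-l)+g_u(y-2l)$, and define $h^l_v$ in the same way. Both are $\lesssim y^{H-5/2}$ at infinity. By homogeneity,
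$$n^{H_*}\big(Y_{i/n}-2Y_{(i-l)/n}+Y_{(i-2l)/n}\big)=I_{i/n}(h_u^l,u)+n^{-\gamma}I_{i/n}(h_v^l,v)+O(n^{-1/2}).$$
The squared norms of the Brownian and fractional kernels are $2l$ and $(4-4^H)l^{2H}$. Their inner product is
$$\frac{4-2^{H+1/2}}{K_H(H+\frac12)}\,l^{H+1/2}>0.$$
Lemma A.1(b) proves the claim.

*Part 2.* Insert (2.2) into $J_t(\chi,\widehat A)$. Integrate by parts twice in its first term and once in its second. If $\beta$ is the integrand in the error of $\widehat A$, this gives
$$J_t(\chi,\widehat A)=I_t(\chi,DA)+I_t(\chi',\beta)+O(\delta^{1/2}).\tag{A.1}$$
We claim that also
$$J^Y_t=I_t(\psi_u,u)+\delta^\gamma I_t(\psi_v,v)+O(\delta^{1/2}).\tag{A.2}$$
With $Y_s$ in place of $Y_{s_n}$, where $s_n=\lfloor ns\rfloor/n$, this follows from Fubini's theorem and homogeneity, since the drift contributes $O(\delta^{1-H_*})$.

It remains to bound the discretization error. For the drift it is $O(\delta^{-H_*}/n)$. For $g_\bullet\in\{g_u,g_v\}$, let $\epsilon(s,r)=|g_\bullet(s-r)-g_\bullet(s_n-r)|$. By the BDG inequality, the corresponding error has $L^p$ norm at most a constant times
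$$\delta^{-H_*-1}\bigg(\int_0^1\Big(\int_{t-\delta}^t\epsilon(s,r)\,ds\Big)^2dr\bigg)^{1/2}.\tag{A.3}$$
We split the inner integral according to whether $s-r\le2/n$.

For the near part, use $\int_{s-2/n}^s\epsilon(s,r)^2dr\lesssim n^{-2H_*}$ and the Cauchy–Schwarz inequality. They bound the square root in (A.3) by $C\delta^{1/2}n^{-H_*-1/2}$.

On the far part, $\epsilon$ vanishes for the Brownian kernel and is $\lesssim n^{-1}(s-r)^{H-3/2}$ for $g$. Since $n^{-1}\int_{2/n}^1y^{H-3/2}dy\lesssim n^{-H_*-1/2}$, Young's convolution inequality gives the same bound.

Thus (A.3) is $\lesssim(n\delta)^{-H_*-1/2}$. This is at most $\delta^{1/2}$ because $n\delta\ge1/\delta$, which proves (A.2).

Now apply Lemma A.1(a), noting that omitting $[0,2\delta]$ costs $O(\delta)$. Let $\widetilde\beta$ be the integrand in the error of $\widehat A'$. The first statistic estimates
$$\langle\psi,\chi_0\rangle DA\cdot DA'+\langle\psi',\chi_0\rangle\big(\beta\cdot DA'-DA\cdot\widetilde\beta\big)-\langle\psi'',\chi_0\rangle\,\beta\cdot\widetilde\beta=DA\cdot DA'$$
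to order $\delta^{1/2}$. Likewise, $\int J^Y_sJ_s(\chi,\widehat A)\,ds$ estimates
$$\langle\psi_u,\chi\rangle\,u\cdot DA+\delta^\gamma\langle\psi_v,\chi\rangle\,v\cdot DA-\langle\psi_u',\chi\rangle\,u\cdot\beta-\delta^\gamma\langle\psi_v',\chi\rangle\,v\cdot\beta$$
to order $\delta^{1/2}$. This equals $u\cdot DA$ for $\chi=\chi_u$, and $\delta^\gamma v\cdot DA$ for $\chi=\chi_v$. In the latter case, division by $\delta^\gamma$ leaves an error $\delta^\kappa S_t+O(\delta^{1-\gamma})$. Since $1-\gamma\ge2\kappa$, this has the form (2.2) with $\eta=\delta^\kappa$. ∎

## References

[1] E. Barucci, P. Malliavin, M. E. Mancino, R. Renò and A. Thalmaier. The price-volatility feedback rate: an implementable mathematical indicator of market stability. *Math. Finance*, 13:17–35, 2003.

[2] C. Cai, P. Chigansky and M. Kleptsyna. Mixed Gaussian processes: a filtering approach. *Ann. Probab.*, 44:3032–3075, 2016.

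[3] C. Cai and Y. Shang. Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.

[4] P. Cheridito. Mixed fractional Brownian motion. *Bernoulli*, 7:913–934, 2001.

[5] C. H. Chong, T. Delerue and G. Li. When frictions are fractional: rough noise in high-frequency data. arXiv:2106.16149.

[6] C. H. Chong, T. Delerue and F. Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464.

[7] C. H. Chong and V. Todorov. Volatility of volatility and leverage effect from options. arXiv:2305.04137.

[8] D. Crisan, M. Kouritzin and J. Xiong. Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.*, 14:1863–1883, 2009.

[9] J. Dufitinema, F. Shokrollahi, T. Sottinen and L. Viitasaari. Long-range dependent completely correlated mixed fractional Brownian motion. *Stochastic Process. Appl.*, 170:104289, 2024.

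[10] M. Hoffmann. Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Process. Appl.*, 97:147–170, 2002.

[11] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*, 119:2249–2276, 2009.

[12] J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.*, 41:1462–1484, 2013.

[13] R. L. Karandikar. On pathwise stochastic integration. *Stochastic Process. Appl.*, 57:11–18, 1995.

[14] Y. Liu. Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

[15] P. Malliavin, M. E. Mancino and M. C. Recchioni. A non-parametric calibration of the HJM geometry: an application of Itô calculus to financial statistics. *Jpn. J. Math.*, 2:55–77, 2007.

[16] P. A. Mykland and L. Zhang. ANOVA for diffusions and Itô processes. *Ann. Statist.*, 34:1931–1963, 2006.

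[17] P. Protter. *Stochastic Integration and Differential Equations*. Springer, second edition, 2005.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.*, 117:57–70, 2007.

[20] M. Vetter. Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli*, 21:2393–2418, 2015.

[21] C. D. Wang and P. A. Mykland. The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.*, 109:197–215, 2014.
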